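\documentclass[12pt]{article}
\usepackage[scale=0.75]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algpseudocode}
\usepackage[colorlinks,allcolors=blue]{hyperref}

\newtheorem{assumption}{Assumption}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\Rbb}{\mathbb{R}}
\newcommand{\Obb}{\mathbb{O}}
\newcommand{\Ebb}{\mathbb{E}}
\newcommand{\T}{\mathsf{T}}
\newcommand{\norm}[1]{\lVert #1 \rVert}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator*{\argmin}{argmin}

\title{Distributed eigenspace estimation by Procrustes fixing:\\ a short proof}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
When several machines hold noisy copies of a symmetric matrix, its leading
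eigenspace can be estimated in one round of communication: each machine sends a
basis of its own leading eigenspace, and a coordinator rotates these bases toward
a common reference and averages them. Charisopoulos, Benson and Damle bounded the
error of this \emph{Procrustes fixing} method by a term linear in the averaged
noise plus a term quadratic in the local noise. Their argument goes through a
quadratic matrix equation, an idealized version of the algorithm, and a
path-independence theorem of Stewart. Here, we give a short, self-contained proof
that needs none of these. Up to second order, aligning a basis with the reference
amounts to projecting the reference, and the average of the local projectors is
controlled by one linear equation. The proof gives explicit absolute constants,
allows any reference, and does not require the noise to be small.
\end{abstract}

\section{Overview \& Background}

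Averaging is the cheapest way to merge estimates computed on different machines.
It succeeds when each local error is, to first order, the same linear function of
the local noise, since cancellation in the noise then carries over to the
estimates. Eigenspace problems such as principal component analysis (PCA) do not
immediately fit this pattern. A machine reports its subspace through an
orthonormal basis, and two bases of one subspace may well sum to zero.

Consider first a single eigenvector. Garber et al.~\cite{GSS17} showed that it is
enough to choose the sign of each local vector to agree with a reference vector
before averaging. Charisopoulos, Benson and Damle~\cite{CBD21} treated
$r$-dimensional subspaces by replacing the sign with the solution of an orthogonal
Procrustes problem. Their main result~\cite[Theorem~1]{CBD21} is deterministic.
Suppose that a symmetric matrix $X$ has leading eigenspace $V_1$ and eigengap at
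least $\delta$, and that machine $i$ observes $\hat{X}^i = X + E^i$ with
$\norm{E^i}_2 < \delta/8$. Then the output $\tilde{V}$ of their algorithm obeys
\begin{equation}
  \dist_2(\tilde{V}, V_1) \lesssim
  \frac{1}{\delta^2} \max_{i \in [m]} \norm{E^i}_2^2
  + \frac{1}{\delta} \bigg\| \frac{1}{m} \sum_{i=1}^m E^i \bigg\|_2 .
  \label{eq:target}
\end{equation}
The apparent obstacle is that each rotation depends nonlinearly on two noisy
matrices: the local one, and the one that produced the reference.

\subsection{Contribution \& outline}

We prove~\eqref{eq:target} without expanding any eigenbasis in the noise and
without comparing any two rotations. Let $W$ be the reference, and let $P^i$ and
$P$ be the orthogonal projectors onto the local and true eigenspaces. The proof
has two steps:
\begin{enumerate}
  \item The $i$th aligned basis equals $P^i W$ up to a quadratic error
    (Lemma~\ref{lemma:align}). The average of the aligned bases is therefore
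    close to $\bar{P} W$, where $\bar{P}$ is the mean of the $P^i$.
  \item Since $P^i$ commutes with $X + E^i$, the off-diagonal block of $P^i - P$
    solves a linear equation whose coefficients do not depend on $i$. Averaging
    these equations bounds $\bar{P} - P$ (Lemma~\ref{lemma:average}).
\end{enumerate}
The noisy reference enters the leading term $(\bar{P} - P)W$ only as a factor of
norm one, so the obstacle above disappears.

Section~\ref{sec:main} states and proves the theorem, and
Appendix~\ref{sec:aux} reproves, in a few lines each, the two classical
inequalities that it uses. Beyond the eigenvalue and singular value
decompositions, we take for granted only the two textbook facts stated in
Section~\ref{sec:notation}.

\subsection{Related work}

One-round methods for eigenspace estimation mostly follow one of two designs.
The first aligns local eigenvectors and averages
them~\cite{KA10,GSS17,CBD21}; such averages have recently been used for streaming
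PCA as well~\cite{PRS26}. The second averages local spectral projectors and
computes the leading eigenspace of the result~\cite{FWWZ19}. Our proof reduces
the analysis of the first design to that of the second.

\paragraph{Analyses of Procrustes fixing}
The proof in~\cite{CBD21} starts from a fictitious algorithm that aligns with the
true basis. It parametrizes each fictitious iterate by a root of a quadratic
matrix equation, imports the existence and size of that root from Damle and
Sun~\cite{DS20}, and linearizes the equation. A path-independence theorem of
Stewart (see~\cite[Lemmas~3 and~5]{CBD21}) then transfers the conclusion to the
actual algorithm. Charisopoulos and Damle~\cite[Section~2.2]{CD22} allow any
sufficiently accurate reference, again by comparison with the fictitious
algorithm. We know of no other proof of~\eqref{eq:target}. We keep
from~\cite{CBD21} the idea of averaging a Sylvester equation before taking norms,
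but apply it to projectors, for which the equation is immediate.

\paragraph{Perturbation of projectors}
Linearizing local projectors in order to average them is the strategy of Fan et
al.~\cite{FWWZ19}. Their expansion~\cite[Lemma~2]{FWWZ19} is in the Frobenius
norm, and its remainder carries a factor $\sqrt{r}$. The spectral norm expansion
of Koltchinskii and Lounici~\cite[Lemma~2]{KL16} uses contour integrals, and its
remainder depends on the spread of the leading eigenvalues. We use neither. The
tools that we do use are old. Determining a perturbed projector from commutation
and idempotence is familiar from density matrix perturbation
theory~\cite{McW62}. Lemma~\ref{lemma:align} restates a bound on the distance
from $U^\T W$ to its polar factor that is standard in entrywise eigenvector
analysis~\cite{CTP19,AFWZ20}. The inequalities in Appendix~\ref{sec:aux} go back
to Davis and Kahan~\cite{DK70}; see~\cite{YWS15} for versions involving only the
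eigengap of $X$. Our contribution is to show that these elementary facts already
yield the whole theorem.

\subsection{Notation}
\label{sec:notation}

Let $[m] := \{1, \dots, m\}$. The spectral and Frobenius norms are
$\norm{\cdot}_2$ and $\norm{\cdot}_F$, the semidefinite order on symmetric
matrices is $\preceq$, and eigenvalues $\lambda_1(A) \geq \lambda_2(A) \geq \cdots$
are listed in decreasing order. The symbol $\lesssim$ hides a constant factor.
The set $\Obb_{d,r}$ consists of the $U \in \Rbb^{d \times r}$ with $U^\T U = I$,
and $\Obb_r := \Obb_{r,r}$. For $U, W \in \Obb_{d,r}$, the subspace distance
satisfies~\cite[Theorem~2.5.1]{GVL13}
\begin{equation}
  \dist_2(U, W) := \norm{UU^\T - WW^\T}_2
  = \norm{(I - UU^\T) W}_2 = \norm{(I - WW^\T) U}_2 .
  \label{eq:dist}
\end{equation}
In particular, it obeys the triangle inequality and is at most $1$. We also use
Weyl's inequality: $|\lambda_k(A + E) - \lambda_k(A)| \leq \norm{E}_2$ for
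symmetric $A$, $E$ and all $k$~\cite[Section~8.1]{GVL13}.

\section{Distributed eigenspace estimation}
\label{sec:main}

Fix $1 \leq r < d$ and a symmetric matrix $X \in \Rbb^{d \times d}$, and write
\[
  X = V_1 \Lambda_1 V_1^\T + V_2 \Lambda_2 V_2^\T,
  \qquad \begin{bmatrix} V_1 & V_2 \end{bmatrix} \in \Obb_d,
\]
where the diagonal matrix $\Lambda_1$ holds the $r$ largest eigenvalues and
$\Lambda_2$ holds the others. Machine $i \in [m]$ has a symmetric matrix
$\hat{X}^i = X + E^i$. Its \emph{local solution} is a matrix
$\hat{V}_1^{(i)} \in \Obb_{d,r}$ whose columns span an invariant subspace
belonging to the $r$ largest eigenvalues of $\hat{X}^i$. We set
\[
  P := V_1 V_1^\T, \qquad
  P^i := \hat{V}_1^{(i)} (\hat{V}_1^{(i)})^\T, \qquad
  \bar{P} := \frac{1}{m} \sum_{i=1}^m P^i, \qquad
  \bar{E} := \frac{1}{m} \sum_{i=1}^m E^i .
\]

\subsection{Procrustes fixing}

For $U, W \in \Obb_{d,r}$, call $U$ \emph{aligned with} $W$ if no change of basis
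brings it closer to $W$:
\[
  \norm{U - W}_F = \min_{Z \in \Obb_r} \norm{UZ - W}_F .
\]
Algorithm~\ref{alg:procrustes}, which is the method of~\cite{CBD21}, aligns every
local solution with a reference $W$ and orthonormalizes the average. Whenever a
local eigenspace, a minimizer or a QR factorization is not unique, any choice is
allowed.

\begin{algorithm}[ht]
  \caption{Procrustes fixing~\cite{CBD21}}
  \label{alg:procrustes}
  \begin{algorithmic}
    \State \textbf{Input}: local solutions $\hat{V}_1^{(1)}, \dots, \hat{V}_1^{(m)}$;
      reference $W \in \Obb_{d,r}$ (by default, $W = \hat{V}_1^{(1)}$)
    \For{$i = 1, \dots, m$}
      \State pick $Z_i \in \argmin_{Z \in \Obb_r} \norm{\hat{V}_1^{(i)} Z - W}_F$
        and set $\tilde{V}^{(i)} := \hat{V}_1^{(i)} Z_i$
    \EndFor
    \State $\bar{V} := \frac{1}{m} \sum_{i=1}^m \tilde{V}^{(i)}$
    \State \Return the factor $\tilde{V} \in \Obb_{d,r}$ of a thin QR
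      factorization $\bar{V} = \tilde{V} \tilde{R}$
  \end{algorithmic}
\end{algorithm}

Of the two hypotheses in~\cite[Assumption~1]{CBD21}, we need only the eigengap.

\begin{assumption}
  \label{asm:gap}
  The number $\delta > 0$ satisfies $\lambda_r(X) - \lambda_{r+1}(X) \geq \delta$.
\end{assumption}

\begin{theorem}
  \label{theorem:main}
  Let Assumption~\ref{asm:gap} hold, and run Algorithm~\ref{alg:procrustes} with
  any reference $W \in \Obb_{d,r}$. Let $V_\star \in \Obb_{d,r}$ be a basis of
  the range of $V_1$ that is aligned with $W$. Then
  \begin{equation}
    \dist_2(\tilde{V}, V_1) \leq \norm{\bar{V} - V_\star}_2 \leq
    \frac{\norm{\bar{E}}_2}{\delta}
    + \frac{16}{\delta^2 m} \sum_{i=1}^m \norm{E^i}_2^2
    + 3 \dist_2^2(W, V_1).
    \label{eq:general}
  \end{equation}
  In particular, for the default reference $W = \hat{V}_1^{(1)}$,
  \begin{equation}
    \dist_2(\tilde{V}, V_1) \leq \norm{\bar{V} - V_\star}_2 \leq
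    \frac{28}{\delta^2} \max_{i \in [m]} \norm{\hat{X}^i - X}_2^2
    + \frac{1}{\delta} \bigg\| \frac{1}{m} \sum_{i=1}^m \hat{X}^i - X \bigg\|_2 .
    \label{eq:default}
  \end{equation}
\end{theorem}

\begin{remark}[Comparison with~\cite{CBD21,CD22}]
  Inequality~\eqref{eq:default} contains the main theorem~\eqref{eq:target}
  of~\cite{CBD21}, together with the companion bound on the average $\bar{V}$
  before orthonormalization~\cite[Theorem~2]{CBD21}. The constants depend on none
  of $d$, $r$, $m$ and $X$, and the condition $\norm{E^i}_2 < \delta/8$ is not
  needed. For a general reference, the bound of~\cite[Proposition~2]{CD22}
  multiplies $\dist_2^2(W, V_1)$ by a factor of order $\norm{X}_2^2/\delta^2$,
  where~\eqref{eq:general} has the constant $3$.
\end{remark}

\subsection{Proof of the main theorem}
\label{sec:proof}

Throughout, Assumption~\ref{asm:gap} is in force. For $M \in \Rbb^{d \times d}$
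and $j, k \in \{1, 2\}$, let $M_{jk} := V_j^\T M V_k$. We abbreviate
\[
  s_i := \dist_2(\hat{V}_1^{(i)}, V_1) = \norm{P^i - P}_2,
  \qquad
  \eta^2 := \frac{1}{\delta^2 m} \sum_{i=1}^m \norm{E^i}_2^2 .
\]
The Davis--Kahan bound (Lemma~\ref{lemma:dk}) reads
\begin{equation}
  s_i \leq \frac{2 \norm{E^i}_2}{\delta},
  \qquad \text{and hence} \qquad
  \frac{1}{m} \sum_{i=1}^m s_i^2 \leq 4 \eta^2 .
  \label{eq:dk}
\end{equation}

The first lemma replaces alignment by projection. It concerns two arbitrary
orthonormal bases and involves no perturbation theory.

\begin{lemma}[Alignment is nearly projection]
  \label{lemma:align}
  If $U \in \Obb_{d,r}$ is aligned with $W \in \Obb_{d,r}$, then
  \[
    \norm{U - UU^\T W}_2 \leq \dist_2^2(U, W).
  \]
\end{lemma}
\begin{proof}
  Let $H := U^\T W$ have the SVD $\sum_{j=1}^r \sigma_j a_j b_j^\T$. Since
  $\norm{UZ - W}_F^2 = 2r - 2\tr(Z^\T H)$ for $Z \in \Obb_r$, comparing $Z = I$
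  with $Z = \sum_j a_j b_j^\T$ gives
  $\sum_j \sigma_j a_j^\T b_j \geq \sum_j \sigma_j$. Thus $a_j = b_j$ whenever
  $\sigma_j > 0$, so $H$ is symmetric with eigenvalues in $[0, 1]$. It follows that
  \[
    0 \preceq I - H \preceq I - H^2 = W^\T (I - UU^\T) W .
  \]
  By~\eqref{eq:dist}, the last matrix has norm $\dist_2^2(U, W)$. The claim
  follows because $U - UU^\T W = U(I - H)$.
\end{proof}

The second lemma is where the noise cancels.

\begin{lemma}[Average of the projectors]
  \label{lemma:average}
  We have $\norm{\bar{P} - P}_2 \leq \norm{\bar{E}}_2/\delta + 8 \eta^2$.
\end{lemma}
\begin{proof}
  Put $D^i := P^i - P$ and $\bar{D} := \bar{P} - P$. Splitting the symmetric
  matrix $\bar{D}$ into its block diagonal and off-diagonal parts gives
  \begin{equation}
    \norm{\bar{D}}_2 \leq
    \max\big\{ \norm{\bar{D}_{11}}_2, \norm{\bar{D}_{22}}_2 \big\}
    + \norm{\bar{D}_{21}}_2 .
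    \label{eq:split}
  \end{equation}
  By~\eqref{eq:dist}, the blocks $D^i_{11} = -V_1^\T (I - P^i) V_1$ and
  $D^i_{22} = V_2^\T P^i V_2$ both have norm $s_i^2$. By~\eqref{eq:dk}, the
  maximum in~\eqref{eq:split} is therefore at most $4\eta^2$.

  Next, $P^i$ commutes with $X + E^i$ and $P$ commutes with $X$, so
  $D^i X - X D^i = E^i P^i - P^i E^i$. Substitute $P^i = P + D^i$ on the right
  and take the $(2,1)$ block, using $P V_1 = V_1$ and $V_2^\T P = 0$:
  \begin{equation}
    D^i_{21} \Lambda_1 - \Lambda_2 D^i_{21} = E^i_{21} + (E^i D^i - D^i E^i)_{21}.
    \label{eq:sylvester}
  \end{equation}
  The last term has norm at most $2 s_i \norm{E^i}_2 \leq 4 \norm{E^i}_2^2/\delta$.
  Average~\eqref{eq:sylvester} over $i$. Since $\Lambda_1 \succeq \lambda_r(X) I$
  and $\Lambda_2 \preceq \lambda_{r+1}(X) I$, Lemma~\ref{lemma:sylvester} gives
  \[
    \norm{\bar{D}_{21}}_2
    \leq \frac{1}{\delta} \norm{\bar{D}_{21} \Lambda_1 - \Lambda_2 \bar{D}_{21}}_2
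    \leq \frac{\norm{\bar{E}}_2}{\delta} + 4 \eta^2 . \qedhere
  \]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{theorem:main}]
  The projector $I - \tilde{V}\tilde{V}^\T$ annihilates $\bar{V}$,
  so~\eqref{eq:dist} yields the first inequality:
  \[
    \dist_2(\tilde{V}, V_1)
    = \norm{(I - \tilde{V}\tilde{V}^\T)(V_\star - \bar{V})}_2
    \leq \norm{\bar{V} - V_\star}_2 .
  \]
  For the second, let $\theta := \dist_2(W, V_1)$ and write
  \[
    \bar{V} - V_\star = (\bar{P} - P) W
    + \frac{1}{m} \sum_{i=1}^m \big( \tilde{V}^{(i)} - P^i W \big)
    - \big( V_\star - P W \big).
  \]
  Both $\tilde{V}^{(i)}$ and $V_\star$ are aligned with $W$, and their projectors
  are $P^i$ and $P$. Lemma~\ref{lemma:align} gives
  $\norm{\tilde{V}^{(i)} - P^i W}_2 \leq (s_i + \theta)^2 \leq 2 s_i^2 + 2\theta^2$
  and $\norm{V_\star - PW}_2 \leq \theta^2$. With Lemma~\ref{lemma:average}
  and~\eqref{eq:dk}, we obtain
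  \[
    \norm{\bar{V} - V_\star}_2 \leq
    \Big( \frac{\norm{\bar{E}}_2}{\delta} + 8\eta^2 \Big)
    + \big( 8\eta^2 + 2\theta^2 \big) + \theta^2 ,
  \]
  which is~\eqref{eq:general}. For the default reference,
  $3\theta^2 = 3 s_1^2 \leq 12 \norm{E^1}_2^2/\delta^2$, and~\eqref{eq:default}
  follows.
\end{proof}

\subsection{Consequences for distributed PCA}

In distributed PCA, $X$ is the covariance matrix of a centered random vector $x$.
The machines hold $mn$ independent copies of $x$, $n$ each, and $\hat{X}^i$ is the
average of $xx^\T$ over the copies on machine $i$. The high-probability rates
of~\cite[Theorems~3 and~4]{CBD21} come from inserting concentration inequalities
into~\eqref{eq:target}, and that step is unchanged. Since~\eqref{eq:general} holds
for every realization of the noise and contains no maximum over machines, we can
also simply take its expectation, which avoids the logarithm of $m$ in those rates.

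\begin{corollary}
  Let Assumption~\ref{asm:gap} hold, and suppose that $x$ is subgaussian in the
  sense that $\norm{u^\T x}_{\psi_2} \leq K (u^\T X u)^{1/2}$ for all
  $u \in \Rbb^d$. Put $r_\star := \tr(X)/\norm{X}_2$ and
  $\kappa := \norm{X}_2/\delta$. If $n \geq r_\star$, then
  Algorithm~\ref{alg:procrustes} with the default reference satisfies
  \[
    \Ebb \dist_2(\tilde{V}, V_1) \leq
    C_K \left( \kappa \sqrt{\frac{r_\star}{mn}} + \kappa^2 \, \frac{r_\star}{n} \right),
  \]
  where $C_K$ depends only on $K$.
\end{corollary}
\begin{proof}
  Let $\hat{\Sigma}_N$ be the average of $xx^\T$ over $N$ independent copies.
  By~\cite{KL17} (see also~\cite[Exercise~9.2.5]{Ver18}), for every $t \geq 0$,
  with probability at least $1 - 2e^{-t}$,
  \[
    \norm{\hat{\Sigma}_N - X}_2 \leq C_K' \norm{X}_2
    \left( \sqrt{\frac{r_\star + t}{N}} + \frac{r_\star + t}{N} \right).
  \]
  For $N \geq r_\star \geq 1$, the right side is at most
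  $2 C_K' (1 + t) \norm{X}_2 \sqrt{r_\star/N}$. Integrating the tail gives
  $\Ebb \norm{\hat{\Sigma}_N - X}_2^2 \leq C_K'' \norm{X}_2^2 \, r_\star/N$.
  By~\eqref{eq:general} and~\eqref{eq:dk},
  \[
    \Ebb \dist_2(\tilde{V}, V_1) \leq
    \frac{1}{\delta} \big( \Ebb \norm{\bar{E}}_2^2 \big)^{1/2}
    + \frac{28}{\delta^2} \, \Ebb \norm{E^1}_2^2 .
  \]
  Take $N = mn$ in the first term and $N = n$ in the second.
\end{proof}

\section{Discussion}

The proof shows that, up to quadratic terms, Procrustes fixing computes
$\bar{P} W$ and orthonormalizes it. This is one step of subspace iteration,
started at the reference, on the matrix whose leading eigenspace is the estimator
of~\cite{FWWZ19}. One step is enough because $\bar{P}$ is close to the projector
$P$, for which subspace iteration terminates in one step. This accounts for the
matching form of the guarantees for the two methods.

We did not optimize the constant $28$, but the shape of~\eqref{eq:default} is
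forced already for $X = \diag(1, 0)$ and $r = \delta = 1$. If $m = 1$ and
$E^1 = t \left[\begin{smallmatrix} 0 & 1 \\ 1 & 0 \end{smallmatrix}\right]$ with
$t > 0$ small, the error is $t + O(t^3)$, so the coefficient $1$ of the linear
term is the best possible. If $m = 2$ and
$E^1 = -E^2 = t \left[\begin{smallmatrix} 1 & 1 \\ 1 & -1 \end{smallmatrix}\right]$,
the aligned eigenvectors make signed angles $\pm t - 2t^2 + O(t^3)$ with the first
axis. Their average bisects them, so the error is $2t^2 + O(t^3)$ although
$\bar{E} = 0$. The quadratic term therefore cannot be dropped.

\appendix
\section{Auxiliary results}
\label{sec:aux}

Both statements below are classical~\cite{DK70}. We prove them so that the whole
argument can be checked here.

\begin{lemma}[Sylvester inequality]
  \label{lemma:sylvester}
  Let $A$ and $B$ be symmetric with $A \succeq aI$ and $B \preceq bI$, where
  $a, b \in \Rbb$. Then every matrix $S$ of compatible size satisfies
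  $(a - b) \norm{S}_2 \leq \norm{SA - BS}_2$.
\end{lemma}
\begin{proof}
  Let $\sigma := \norm{S}_2$, and take unit vectors $u$, $v$ with $Sv = \sigma u$
  and $S^\T u = \sigma v$. Then
  \[
    \norm{SA - BS}_2 \geq u^\T (SA - BS) v
    = \sigma \, (v^\T A v - u^\T B u) \geq \sigma (a - b). \qedhere
  \]
\end{proof}

\begin{lemma}[Davis--Kahan bound]
  \label{lemma:dk}
  Under Assumption~\ref{asm:gap}, every $i \in [m]$ satisfies
  $\dist_2(\hat{V}_1^{(i)}, V_1) \leq 2 \norm{E^i}_2/\delta$.
\end{lemma}
\begin{proof}
  Write $U := \hat{V}_1^{(i)}$, $\varepsilon := \norm{E^i}_2$ and
  $A := U^\T \hat{X}^i U$. Then $\hat{X}^i U = UA$, and
  $A \succeq (\lambda_r(X) - \varepsilon) I$ by Weyl's inequality.
  By~\eqref{eq:dist}, the matrix $S := V_2^\T U$ has norm
  $s := \dist_2(U, V_1) \leq 1$. Moreover,
  \[
    SA - \Lambda_2 S = V_2^\T \hat{X}^i U - V_2^\T X U = V_2^\T E^i U .
  \]
  Lemma~\ref{lemma:sylvester} gives $(\delta - \varepsilon) s \leq \varepsilon$,
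  and so $\delta s \leq \varepsilon (1 + s) \leq 2\varepsilon$.
\end{proof}

\end{document}
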